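# Optimal Adaptive Data Analysis for Nonlinear and Optimization-Valued Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Reused data sets are queried for quantities such as best-in-class error, calibration error and tail risk, none of which is an average. For $k$ adaptively chosen low-sensitivity statistics at accuracy $\alpha$, differential privacy gives sample size about $\sqrt k/\alpha^2$, while the known lower bound is $\sqrt k/\alpha$. We show that $\sqrt k/\alpha$ is the correct leading term, up to a factor $\sqrt{\log(1/\alpha)}$. The complexity of the statistic enters only additively. For maxima of $d$ averages, we obtain the rate $\log(2d)/\alpha^2+\sqrt k/\alpha$ for every $k$, which is optimal up to powers of $\log(1/\alpha)$. We then determine the cost of adaptivity for each bounded functional on a finite alphabet. With $N$ samples and $k$ moderately larger than $N$, its minimax error is its total-variation modulus at $\sqrt k/N$, up to a square-root logarithmic factor.

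## 1 Introduction

An analyst who chooses each question after seeing earlier answers can overfit a sample quickly. Adaptive data analysis asks how many samples prevent this [6, 14]. Bassily et al. [2] showed that about $\sqrt k/\alpha^2$ samples suffice for $k$ averages, and also for $k$ arbitrary statistics of low sensitivity. The fingerprinting lower bound is $\Omega(\sqrt k/\alpha)$ [2, 19], and they left the gap open. The upper bound cannot be substantially improved by methods that keep every query's empirical value close to its population value [18].

Work on this gap has concentrated on averages [12, 17, 18]. Many questions asked of a holdout set are nonlinear. Evaluating a representation means finding the error of the best classifier built on it. Auditing a predictor means finding its worst-calibrated subgroup. To our knowledge, no bound better than $\sqrt k/\alpha^2$ was known for general queries of this kind.

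The difficulty lies in repairing an overfitted sample. If an average is too large, the query itself shows which observations should lose weight. A nonlinear statistic gives no such direction. The direction must be extracted from the data, which reveals more about the data.

We give a mechanism that makes such repairs for every low-sensitivity statistic (Section 3.1; Theorem 1). Its leading term is $\sqrt{k\log(1/\alpha)}/\alpha$, regardless of the batch size of the statistic or the number of candidates it optimizes over. This closes the gap, up to logarithms, for optimized averages at every $k$, and for statistics of batch size $n$ once $k\ge n^2/\alpha^2$ (Corollary 1).

We then pass from worst-case queries to a given functional (Section 3.2; Theorem 2). For large $k$, answering $k$ adaptive queries costs essentially as much accuracy as contaminating a $\sqrt k/N$ fraction of the population.

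## 2 Preliminaries

Data lie in a standard Borel space $\mathcal X$ and have unknown law $P$. We write $Pg=\int g\,dP$ and $\operatorname{osc}g=\sup g-\inf g$. The constants $c,C$ are universal. The symbols $\widetilde O,\widetilde\Theta$ hide only powers of $\log(2/\alpha)$.

### 2.1 Adaptive queries and the bound from differential privacy

A *batch statistic of arity $n$* is a measurable map $\Phi:\mathcal X^n\to\mathbb R$ that changes by at most $1/n$ when one argument is replaced. Put $\Phi(P)=\mathbb E_{X\sim P^n}\Phi(X)$.

A *query of type $(n,d)$* consists of batch statistics $\Phi_1,\dots,\Phi_d$ of arity $n$ and a map $\psi:\mathbb R^d\to\mathbb R$ that is $1$-Lipschitz in the sup norm. Its value is
$$\psi\bigl(\Phi_1(P),\dots,\Phi_d(P)\bigr).$$
Statistical queries have type $(1,1)$, and low-sensitivity queries have type $(n,1)$. As in [9], the arity is a separate parameter from the sample size.

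A mechanism receives $N$ independent draws from $P$ and answers $k$ queries in order. The analyst may know $P$ and may use all earlier answers. The mechanism is *$\alpha$-accurate* if, for every $P$ and every analyst, all answers have error at most $\alpha$ with probability at least $2/3$. Optimal sample sizes and errors are taken in the worst case over $\mathcal X$.

Applying [2] to the plug-in value of each query gives, up to logarithms,
$$N\lesssim n+\frac{\log(2d)}{\alpha^2}+\frac{\sqrt k}{\alpha^2}.\tag{1}$$

### 2.2 Motivating examples beyond averages

**Best-in-class error.** Given a feature map and a class $\mathcal H$ of binary classifiers, the minimum training error on $n$ examples is a batch statistic, however large $\mathcal H$ is. For finite $\mathcal H$, the minimum population error is a query of type $(1,|\mathcal H|)$.

**Multicalibration.** For a prediction $v\in[0,1]$ and a label $y\in\{0,1\}$, the error is $\max_{u,h}|\mathbb E\,u(x)h(v)(y-v)|$. Here $u$ and $h$ range over classes bounded by one that contain the constant $1$.

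**Tail risk.** For a loss $y\in[0,1]$, the conditional value-at-risk (CVaR) with tail mass $p$ is $\min_{s\in[0,1]}\{s+\mathbb E(y-s)_+/p\}$.

**Why results for averages do not suffice.** Splitting an optimized average into its candidates replaces $k$ by $kd$. Treating a whole batch as one observation multiplies the sample size by $n$. Both reductions place the complexity of the statistic in front of $\sqrt k$.

## 3 Main Results

Section 3.1 bounds the sample complexity of all queries of a given type. Section 3.2 characterizes the error for an individual functional. The proofs are in the appendices.

### 3.1 Sample complexity of nonlinear queries

**Theorem 1 (Upper bound).** For all $n,d,k\ge1$ and $\alpha\in(0,1)$, there is an $\alpha$-accurate mechanism for $k$ adaptive queries of type $(n,d)$ with
$$N=O\!\left(\frac{\sqrt{k\log(2/\alpha)}}{\alpha}\right)+\widetilde O\!\left(\frac{\log(2dk)}{\alpha^2}+n+\min\Bigl\{\frac n{\alpha^2},\Bigl(\frac{nk}{\alpha^4}\Bigr)^{1/3}\Bigr\}\right).$$

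**Interpretation.** The bound (1) uses a privacy parameter of order $\alpha$, so that overfitting never occurs. Our mechanism allows a constant privacy parameter and repairs the overfitting.

It stores observations in pairs, divides the pairs among a chain of pools, and learns which member of each pair to use. When neighboring pools disagree on a statistic, it gives up $n-1$ pairs to turn the disagreement into a function of one observation. A potential argument shows that few repairs are needed and that the last pool stays accurate.

The cube-root term equals $n^{1/3}(\sqrt k/\alpha^2)^{2/3}$. Up to logarithms, Theorem 1 is therefore never worse than (1), and it is better whenever the last term of (1) dominates.

**Corollary 1 (Optimal rate).** Let $\alpha\le10^{-3}$, and suppose that $n=1$ or $k\ge n^2/\alpha^2$. The optimal sample size for $k$ adaptive queries of type $(n,d)$ is
$$\widetilde\Theta\!\left(\frac{\log(2d)}{\alpha^2}+\frac{\sqrt k}{\alpha}\right).$$

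### 3.2 The cost of adaptivity for a given functional

Let $\mathcal Y$ be finite, and let $\theta$ be any bounded real function of distributions on $\mathcal Y$. The analyst now submits maps $f:\mathcal X\to\mathcal Y$ and asks for $\theta(P\circ f^{-1})$. Let $\mathcal E_\theta(N,k)$ be the infimum of the achievable accuracies. Define
$$\omega(t)=\sup_{\mathrm{TV}(Q,Q')\le t}|\theta(Q)-\theta(Q')|,\qquad b(n)=\sup_Q\mathbb E|\theta(\widehat Q_n)-\theta(Q)|,$$
where $\widehat Q_n$ is the empirical law of $n$ draws from $Q$.

**Theorem 2 (Total-variation characterization).** Let $k\ge4$ and $\tau=\sqrt k/N$.

1. We always have $\mathcal E_\theta(N,k)\ge\omega(\tau)/800$.
2. If $\tau\le1/2$ and $k\ge|\mathcal Y|\,N\log^5N$, then $\mathcal E_\theta(N,k)\le C\,\omega(\tau)\sqrt{\log(1/\tau)}$.
3. If $\tau\le1/2$ and $k\ge nN\log^5N$ for an integer $n\ge1$, then, whatever the size of $\mathcal Y$,
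$$\mathcal E_\theta(N,k)\le C\,\omega(\tau)\sqrt{\log(1/\tau)}+b(n).$$

The constants depend on neither $\theta$ nor $\mathcal Y$, and no convexity or smoothness is assumed. A condition of the form $k\gtrsim N$ is necessary, since estimating one mean already has error of order $N^{-1/2}$.

**Table 1.** Moduli for $\tau\le1/2$. Loss and prediction alphabets lie in $[0,1]$ and contain both endpoints.

| Functional | Order of $\omega(\tau)$ |
|---|---|
| Best-in-class error | $\tau$ |
| Multicalibration error | $\tau$ |
| CVaR with tail mass $p$ | $\min\{1,\tau/p\}$ |
| Standard deviation of a loss | $\sqrt\tau$ |

For the first two rows, (1) gives only $\sqrt\tau$. The last row shows that this slower rate is the correct one for some functionals.

## 4 Related Work

Privacy-based guarantees for adaptive analysis begin with [6] and were extended to low-sensitivity queries in [2]. Feldman and Steinke [9] handle arbitrary estimators of arity $n$ with about $n\sqrt k$ samples. Nissim et al. [18] and Lyu and Talwar [17] prove nearly tight lower bounds for mechanisms that must also be accurate on their own sample. Our mechanism does not have that property. Gribelyuk et al. [12] take up the gap for statistical queries. The case $n=d=1$ of Theorem 1 concerns the same question, and we claim no priority for it.

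Our upper bound uses several established ideas. The test–select–update loop follows private multiplicative weights [13], and sparse checking against separate data follows the reusable holdout [7]. Paired observations come from the supersample of [20]. Within each pair we run Hedge [10]. To linearize a statistic we use the hybrid argument, in the form of the one-point replacement path that Futami and Fujisawa [11] apply to batch-level objectives. They use its increments to bound a generalization gap, whereas we use them as update directions.

Donoho and Liu related the total-variation modulus to robustness [4] and the Hellinger modulus to ordinary estimation [5]. Robustness is also closely tied to privacy [1, 15]. Theorem 2 gives a corresponding link for adaptivity, where no privacy constraint is imposed. Its lower bound adapts interactive fingerprinting [14, 19], with the arcsine biases of Tardos [21].

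## 5 Conclusion and Limitations

Up to logarithms, nonlinear low-sensitivity queries have the same leading sample complexity as averages. For large $k$, the error for a given functional is governed by its total-variation modulus.

We have not proved that the cube-root term is necessary when $k<n^2/\alpha^2$. Our mechanism needs more samples than the arity, so it gives no improvement under the convention $n=N$ used in [2]. Theorem 2 leaves a factor $\sqrt{\log(1/\tau)}$, and its lower bound uses a domain that grows with $k$. We make no claim about running time.

## References

1. H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML, 2023.
2. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
3. Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT, 2022.
4. D. Donoho, R. Liu. The "automatic" robustness of minimum distance functionals. Ann. Statist., 1988.
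5. D. Donoho, R. Liu. Geometrizing rates of convergence, II. Ann. Statist., 1991.
6. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
7. C. Dwork et al. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
8. C. Dwork, A. Roth. The Algorithmic Foundations of Differential Privacy. 2014.
9. V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT, 2017.
10. Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
11. F. Futami, M. Fujisawa. Information-theoretic generalization for set-input optimization-valued objectives. arXiv:2611.10362, 2026.
12. E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
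13. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
14. M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
15. S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
16. X. Lyu. Composition theorems for interactive differential privacy. NeurIPS, 2022.
17. X. Lyu, K. Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396, 2024.
18. K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. The limits of post-selection generalization. NeurIPS, 2018.
19. T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
20. T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
21. G. Tardos. Optimal probabilistic fingerprint codes. STOC, 2003.
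22. S. Vadhan, W. Zhang. Concurrent composition theorems for differential privacy. STOC, 2023.

## A Auxiliary results

### A.1 Privacy tools

An interactive algorithm is *$(\varepsilon,\delta)$-private* if, for every querier and any two data sets differing in one record, the transcript laws satisfy $\mu(E)\le e^\varepsilon\mu'(E)+\delta$ for all events $E$. A function has *sensitivity* $\Delta$ if replacing one record changes it by at most $\Delta$. Our records will be pairs of observations.

We use four published results. All functions below are chosen adaptively and have sensitivity $\Delta$.

**(T1) Bounded noise [3].** If $\varepsilon\le1$, $\delta\le1/2$ and $k\ge C\log^2(1/\delta)$, an $(\varepsilon,\delta)$-private algorithm evaluates $k$ functions, always with error $O(\Delta\sqrt{k\log(1/\delta)}/\varepsilon)$. We round its answers to a grid, which changes only the constant.

**(T2) AboveThreshold [8, §3.6].** An $(\varepsilon_0,0)$-private algorithm inspects up to $T$ functions and halts at its first alarm. Except with probability $\beta$, it raises an alarm only at a value at least $h-s$ and passes only values at most $h+s$. Here $h$ is a given threshold and $s=O(\Delta\log(2T/\beta)/\varepsilon_0)$.

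**(T3) Exponential mechanism [8, §3.4].** An $(\varepsilon_0,0)$-private algorithm selects one of $2d$ functions. Except with probability $\beta$, its value is within $O(\Delta\log(2d/\beta)/\varepsilon_0)$ of the maximum.

**(T4) Composition [8, §3.5].** Privacy parameters add under composition. Moreover, for $\delta\le1/e$, the composition of $j$ algorithms that are $(\varepsilon_0,0)$-private is $(\varepsilon_0\sqrt{8j\log(1/\delta)},\delta)$-private, provided the first parameter is below one. These bounds also hold for interleaved interactive algorithms [16, 22].

### A.2 A potential for one pair

Given a bounded *score* $G:\mathcal X\to\mathbb R$ and a pair $z=(z_0,z_1)$, select $z_b$ with probability proportional to $e^{-G(z_b)}$. Write $\pi_Gg(z)$ for the expectation of $g$ at the selected point. With $\bar G=G-PG$, define
$$F(G,z)=-\log\frac{e^{-\bar G(z_0)}+e^{-\bar G(z_1)}}2=\frac{\bar G(z_0)+\bar G(z_1)}2-\log\cosh\frac{G(z_0)-G(z_1)}2.$$
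If $\operatorname{osc}g\le1$ and $\eta\in\mathbb R$, Hoeffding's lemma gives
$$F(G+\eta g,z)-F(G,z)=-\log\pi_G\bigl[e^{-\eta(g-Pg)}\bigr](z)\ge\eta\bigl(\pi_Gg(z)-Pg\bigr)-\frac{\eta^2}8.\tag{2}$$

**Lemma 1 (Privacy bounds the potential).** Let $z\sim P^2$. Suppose $G$ is produced from the record $z$ by an $(\varepsilon,\delta)$-private procedure, with $\varepsilon\le1/5$ and $\operatorname{osc}G\le B$. Then
$$\mathbb EF(G,z)\le20\varepsilon^2+2\delta B.$$

*Proof.* Let $z'\sim P^2$ be independent of $(G,z)$. The laws of $(G,z)$ and $(G,z')$ satisfy the privacy inequality in both directions.

The value $F(G,z)$ lies between $\bar G(z_0)$ and $\bar G(z_1)$, so $|F|\le B$. Integrating the tails of its positive and negative parts gives
$$\mathbb EF(G,z)\le\mathbb EF(G,z')+(e^\varepsilon-1)\,\mathbb E|F(G,z')|+2\delta B.$$

Condition on $G$ and put $u=\frac12\mathbb E|G(z_0')-G(z_1')|$. By Jensen's inequality, $\mathbb E|\bar G(z'_b)|\le2u$. Hence $\mathbb E|F(G,z')|\le4u$. The second formula for $F$ and Jensen's inequality give $\mathbb EF(G,z')\le-\log\cosh u$.

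With $\mu=4(e^\varepsilon-1)<1$,
$$\sup_{u\ge0}\{\mu u-\log\cosh u\}=\tfrac12\bigl[(1+\mu)\log(1+\mu)+(1-\mu)\log(1-\mu)\bigr]\le\mu^2\le20\varepsilon^2.\qquad\square$$

## B Proofs for Section 3.1

### B.1 The mechanism

**Parameters.** Put $\lambda=\log(2/\alpha)$ and $a=c\alpha/\lambda$. Let $K=2^L$ be a power of two in $[2,16/a^2]$, chosen later. For small enough $c$ we have $4aL\le\alpha/2$. Set
$$\varepsilon=\frac{a\sqrt K}{40}\le\frac1{10},\qquad\delta=\frac a{128K},\qquad\varepsilon_0=\frac{\varepsilon}{\sqrt{48KL\log(1/\delta)}}.$$

Form $L$ pools of independent pairs. Pools $2,\dots,L$ have $m$ pairs each and pool $1$ has $m_1$ pairs, where
$$m=nK+\left\lceil\frac{C\log(dkK/\delta)}{a\varepsilon_0}\right\rceil,\qquad m_1=m+\left\lceil\frac{C\sqrt{(k+\lambda^2)\lambda}}{\alpha\varepsilon}\right\rceil.$$
Each pool has an independent uniformly random ordering and a score $G_\ell$, initially zero. Pairs are *retired* in that order. A pair that has not been retired is *live*.

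**Pool values.** A *draw* from pool $\ell$ takes a uniformly random ordered $n$-tuple of distinct live pairs and independently selects one point from each, using $G_\ell$. Let $q_\ell(\Phi)$ be the expectation of $\Phi$ over such a draw. For the current query, put
$$D_\ell=\max_{\Phi\in\{\pm\Phi_1,\dots,\pm\Phi_d\}}\bigl\{q_\ell(\Phi)-q_{\ell+1}(\Phi)\bigr\}.$$
*Monitor $\ell$* runs (T2) with threshold $3a$. It persists across queries and is restarted only after its own alarms.

**Answering a query.** Submit $D_\ell$ to monitor $\ell$ for $\ell=1,\dots,L-1$. At the first alarm, perform a repair at that level and restart the sweep. After a sweep without alarms, release
$$\psi\bigl(q_1(\Phi_1),\dots,q_1(\Phi_d)\bigr)$$
through one instance of (T1), which has parameters $(\varepsilon,\delta)$ and is shared by all queries.

**Repair at level $\ell$.**

1. Use (T3) to select a statistic $\Phi$ from the maximum defining $D_\ell$.
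2. Choose $r\in\{1,\dots,n\}$ uniformly. Retire the next $r-1$ pairs of pool $\ell$ and select points $T_1,\dots,T_{r-1}$ from them using $G_\ell$. Likewise obtain $T'_{r+1},\dots,T'_n$ by retiring $n-r$ pairs of pool $\ell+1$ and using $G_{\ell+1}$.
3. Define
$$g(x)=n\,\Phi(T_1,\dots,T_{r-1},x,T'_{r+1},\dots,T'_n).$$
Update $G_\ell\leftarrow G_\ell+2ag$ and $G_{\ell+1}\leftarrow G_{\ell+1}-ag$.
4. Add $2^\ell$ to a counter $W$, initially zero. If $W\ge K$, stop and answer all remaining queries arbitrarily.

**An ideal run.** For the analysis, define $q_{L+1}(\Phi)=\Phi(P)$ and add monitor $L$ to every sweep. A repair at level $L$ draws the points $T'_i$ from $P$ and updates only $G_L$. Such a repair forces $W\ge K$. With shared randomness, the real and ideal runs therefore coincide whenever the ideal run ends with $W<K$. From now on we study the ideal run.

### B.2 Privacy and progress

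We first record some consequences of the stopping rule. There are at most $K2^{-\ell}$ repairs at level $\ell$ and at most $K/2$ repairs in total. Also $W<2K$. Each $g$ has oscillation at most one, so $\operatorname{osc}G_\ell\le aK$.

Since $m\ge nK$, at least half of every pool stays live. The last pair in the ordering of pool $\ell$ is never retired. Call it $z^\ell$.

Fix the scores and live sets. A given live pair enters a draw with probability $n$ divided by the number of live pairs. Replacing it then changes $\Phi$ by at most $1/n$. Thus $D_\ell$ and the functions passed to (T3) have sensitivity $2/m$, and the released function has sensitivity $2/m_1$.

We have $\log(1/\delta)=O(\lambda)$. Running (T1) with a budget of $k+O(\lambda^2)$ queries therefore gives release error at most $\alpha/2$.

There are at most $K$ runs of (T2), each of length at most $k+K$, and at most $K$ selections. Apply (T2) and (T3) with $\beta=\delta/(2K)$. By the choice of $m$, outside an event $\mathcal B$ of probability at most $\delta$, both of the following hold:

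- Every test without an alarm has $D_\ell\le4a$.
- Every statistic selected for a repair has $q_\ell(\Phi)-q_{\ell+1}(\Phi)\ge a$.

Define
$$\Psi=\sum_{\ell=1}^L2^\ell F(G_\ell,z^\ell).$$
It is initially zero. Write $\Psi_{\rm end}$ for its final value and $W$ for the final counter.

**Lemma 2 (Upper bound on the potential).** $\mathbb E\Psi_{\rm end}\le a^2K/8+8\delta aK^2$.

*Proof.* Fix $\ell$. Condition on all orderings and on all pairs other than $z^\ell$, which still has law $P^2$. The run accesses $z^\ell$ only through the monitors and selections at levels $\ell-1$ and $\ell$, and through (T1) if $\ell=1$. Everything else, including the analyst and the use of retired pairs, can be treated as a querier.

These monitors and selections comprise at most $6K2^{-\ell}$ algorithms, each $(\varepsilon_0,0)$-private. By (T4), they are jointly $(\varepsilon\sqrt{2^{-\ell}/L},\delta)$-private.

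The final score $G_\ell$ is therefore $(\varepsilon_\ell,2\delta)$-private in $z^\ell$, where $\varepsilon_1=2\varepsilon$ and $\varepsilon_\ell^2=\varepsilon^22^{-\ell}/L$ for $\ell\ge2$. We have $\sum_\ell2^\ell\varepsilon_\ell^2\le9\varepsilon^2$ and $\sum_\ell2^\ell\le2K$. Lemma 1 with $B=aK$ gives
$$\mathbb E\Psi_{\rm end}\le180\varepsilon^2+8\delta aK^2\le a^2K/8+8\delta aK^2.\qquad\square$$

**Lemma 3 (Repairs raise the potential).** $\mathbb E\Psi_{\rm end}\ge a^2\,\mathbb EW-8\delta aK$.

*Proof.* Consider a repair at level $\ell$. Apply (2) to pool $\ell$ with $\eta=2a$ and to pool $\ell+1$ with $\eta=-a$. The terms containing $Pg$ cancel, so the increase in $\Psi$ is at least
$$2^\ell\Bigl[2a\bigl(\pi_{G_\ell}g(z^\ell)-\pi_{G_{\ell+1}}g(z^{\ell+1})\bigr)-\tfrac34a^2\Bigr].\tag{3}$$
The scores here are those before the update. For $\ell=L$, the same bound holds with $Pg$ in place of $\pi_{G_{\ell+1}}g(z^{\ell+1})$.

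Condition on the contents of all pools and on the run through step 1 of this repair, but not on the unused parts of the orderings. These parts remain independent and uniform. Hence the next $r-1$ pairs of pool $\ell$, followed by $z^\ell$, form a uniform ordered tuple of distinct live pairs. The corresponding statement holds for pool $\ell+1$.

For independent draws $T,T'$ from the two pools (with $T'\sim P^n$ if $\ell=L$), put
$$H_r=\mathbb E\,\Phi(T_1,\dots,T_r,T'_{r+1},\dots,T'_n).$$
The conditional expectation of $\pi_{G_\ell}g(z^\ell)-\pi_{G_{\ell+1}}g(z^{\ell+1})$ is then
$$\frac1n\sum_{r=1}^nn(H_r-H_{r-1})=q_\ell(\Phi)-q_{\ell+1}(\Phi)=:\gamma.$$
Summing over the at most $K/2$ repairs gives
$$\mathbb E\Psi_{\rm end}\ge\mathbb E\sum_{\text{repairs}}2^\ell\bigl(2a\gamma-\tfrac34a^2\bigr).$$

Outside $\mathcal B$, every $\gamma$ is at least $a$, so every bracket is at least $a^2$. In all cases $\gamma\ge-1$, because $\operatorname{osc}\Phi\le1$, so every bracket is at least $a^2-4a$. The claim follows from $W<2K$ and $\Pr(\mathcal B)\le\delta$. $\square$

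### B.3 Proof of Theorem 1

Lemmas 2 and 3 give
$$a^2\,\mathbb EW\le a^2K/8+16\delta aK^2=a^2K/4.$$
By Markov's inequality, with probability at least $3/4-\delta\ge2/3$ we have $W<K$ and $\mathcal B$ does not occur.

On this event the real and ideal runs coincide, and each answer follows a sweep in which $D_1,\dots,D_L\le4a$. Therefore
$$\max_i|q_1(\Phi_i)-\Phi_i(P)|\le4aL\le\alpha/2.$$
Since $\psi$ is $1$-Lipschitz and the release error is at most $\alpha/2$, every answer has error at most $\alpha$.

It remains to count samples. We have $L=O(\lambda)$ and $1/\varepsilon_0=O(\lambda/a)$, so
$$N=2m_1+2(L-1)m=O\!\left(\frac{\sqrt{k\lambda}}{\alpha a\sqrt K}+\lambda nK+\frac{\lambda^4\log(2dk/\alpha)}{\alpha^2}\right).\tag{4}$$
The largest allowed $K$ gives
$$N\le C_1\left(\frac{\sqrt{k\lambda}}\alpha+\frac{\lambda^4\{n+\log(2dk/\alpha)\}}{\alpha^2}\right)\tag{5}$$
for a universal constant $C_1$.

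Alternatively, let $K_*=\{k/(n\alpha a)^2\}^{1/3}$. It satisfies
$$\frac{\sqrt k}{\alpha a\sqrt{K_*}}=nK_*=\widetilde O\bigl((nk/\alpha^4)^{1/3}\bigr).$$
Clip $K_*$ to $[2,16/a^2]$ and round down to a power of two. The first two terms of (4) become
$$O(\sqrt{k\lambda}/\alpha)+\widetilde O\bigl(n+(nk/\alpha^4)^{1/3}\bigr).$$
The better of the two choices proves the theorem. $\square$

### B.4 Proof of Corollary 1

We have $\log(2k)=O(\lambda+\alpha\sqrt k)$. For $n=1$, the upper bound follows from (5). For $k\ge n^2/\alpha^2$, both $n$ and $(nk/\alpha^4)^{1/3}$ are at most $\sqrt k/\alpha$, so it follows from Theorem 1.

An average of bits is a batch statistic of any arity. Theorem 2(1), applied to the mean on $\{0,1\}$, gives $N\ge\sqrt k/(800\alpha)$ for $k\ge4$.

For the other term, let $\mathcal X=\{0,1\}^d$ and ask for the largest coordinate mean. Compare independent fair bits with the alternative in which one uniformly chosen coordinate has mean $1/2+3\alpha$. The $\chi^2$-divergence of the alternative sample law from the fair one is $\{(1+36\alpha^2)^N-1\}/d$. Accuracy requires total variation at least $1/3$, and hence divergence at least $4/9$. Thus $N=\Omega(\log(2d)/\alpha^2)$. This also covers $k<4$. $\square$

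## C Proofs for Section 3.2

Subdividing the segment between two distributions shows that
$$\omega(s)\le\lceil s/t\rceil\,\omega(t)\qquad(s,t>0).\tag{6}$$
We assume $\theta$ is not constant, so $\omega(t)>0$ for all $t>0$.

### C.1 Upper bounds in Theorem 2

Let $t=C_0\tau\sqrt{\log(1/\tau)}$ for a large constant $C_0$. By (6), it suffices to attain error $2\omega(t)$ in part 2 and $2\omega(t)+b(n)$ in part 3. If $t\ge1$, a constant answer does so.

Otherwise put $\Lambda=\omega(t)/t$ and form the Lipschitz envelope
$$\theta_t(Q)=\inf_{Q'}\{\theta(Q')+\Lambda\,\mathrm{TV}(Q,Q')\}.$$
It is $\Lambda$-Lipschitz in total variation. By (6), $\theta-\omega(t)\le\theta_t\le\theta$.

For part 2, use the $d=2^{|\mathcal Y|}$ statistics $\Phi_A(x)=\mathbf 1\{f(x)\in A\}$, $A\subseteq\mathcal Y$, together with
$$\psi(v)=\inf_{Q'}\Bigl\{\theta(Q')/\Lambda+\max_A|v_A-Q'(A)|\Bigr\}.$$
This is a query of type $(1,d)$ with value $\theta_t(P\circ f^{-1})/\Lambda$.

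For part 3, use the single batch statistic
$$\Phi(x_1,\dots,x_n)=\frac1\Lambda\,\theta_t\Bigl(\frac1n\sum_i\delta_{f(x_i)}\Bigr).$$
It satisfies $|\Lambda\Phi(P)-\theta(P\circ f^{-1})|\le\omega(t)+b(n)$.

In both cases, answering to accuracy $t$ and multiplying by $\Lambda$ gives the required error. We check that $N$ samples suffice in (5) with $\alpha=t$.

We have $\log(2/t)\le2\log(1/\tau)\le2\log N$ and $2k/t\le N^2$. The first term of (5) is thus $O(N/C_0)$. Let $s=|\mathcal Y|$ in part 2 and $s=n$ in part 3. By the assumption on $k$, the second term is
$$O\bigl(s\log^5N/t^2\bigr)=O\bigl(k/(Nt^2)\bigr)=O(N/C_0^2).$$
A sufficiently large universal $C_0$ completes the proof. $\square$

### C.2 Lower bound in Theorem 2

Let $\rho=\min\{\tau,1\}/400$. By (6), it suffices to rule out an $\alpha$-accurate mechanism with $2\alpha<\omega(\rho)$. Suppose one exists.

Choose $Q_0,Q_1$ with $\mathrm{TV}(Q_0,Q_1)\le\rho$ and $\theta(Q_1)-\theta(Q_0)>2\alpha$. Their common part has mass at least $1-\rho$, so there are distributions $R,R_0,R_1$ with
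$$Q_b=(1-\rho)R+\rho R_b\qquad(b=0,1).$$

**Population.** There are $4N$ users. User $i$ has an independent uniform key $r_i\in\{0,1\}^k$. With probability $2\rho$, an observation is $(i,r_i,\xi)$ for a uniform user $i$. Otherwise it is $(0,0^k,\xi)$. The seed $\xi$ is independent and uniform on $[0,1]$.

Accuracy holds for every choice of keys, and hence on average over them. Let $U$ be the set of users in the sample. Then $|U|\le N$ and $\mathbb E|U|\le2\rho N$.

**Queries.** All users start active. In round $j$, let $A_j$ be the active set, which has $|A_j|\ge2N$. With probability $1/3$ each, the analyst takes $p_j=0$, takes $p_j=1$, or draws $p_j$ from the density $1/\{\pi\sqrt{p(1-p)}\}$. For $i\in A_j$, it draws independent bits $c_{ji}\sim\mathrm{Bernoulli}(p_j)$ and sets $e_{ji}=c_{ji}\oplus r_i(j)$.

Put $w_j=2N/|A_j|\le1$. On input $(i,r,\xi)$, the query $f_j$ uses $\xi$ to sample from
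$$(1-w_j)R+w_jR_{e_{ji}\oplus r(j)}$$
if $i\in A_j$, and from $R$ otherwise. The active users have total mass $\rho/w_j$. Hence $P\circ f_j^{-1}=Q_{p_j}$ whenever $p_j\in\{0,1\}$.

Let $B_j$ indicate that the answer exceeds $\{\theta(Q_0)+\theta(Q_1)\}/2$. Call round $j$ a *mistake* if $p_j\in\{0,1\}$ and $B_j\ne p_j$. A mistake has error above $\alpha$, so the probability of any mistake is at most $1/3$.

**Scores.** For active $i$ and $p_j\in(0,1)$, put
$$s_{ji}=B_j\,\frac{c_{ji}-p_j}{\sqrt{p_j(1-p_j)}}.$$
In all other cases, including rounds that are not played, put $s_{ji}=0$. A user is deactivated once its cumulative score exceeds $3\sqrt k$. The analyst stops after a mistake, or when fewer than $2N$ users remain active.

**One round.** Condition on the sample, the mechanism's coins, and all variables of earlier rounds. Suppose round $j$ is played. The bits $e_{ji}$ with $i\notin U$ are uniform and independent of $p_j$ and all the $c_{ji}$. Thus the law of $B_j$ depends on these variables only through $(c_{ji})_{i\in U\cap A_j}$.

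It follows that $s_{ji}$ has conditional mean zero for $i\notin U$. For every $i$, its conditional second moment is at most $1/3$.

Let $h(p)$ be the conditional mean of $B_j$ given $p_j=p$. It is a polynomial, and
$$h'(p)=\mathbb E\Bigl[B_j\sum_{i\in U\cap A_j}\frac{c_{ji}-p}{p(1-p)}\Bigm|p_j=p\Bigr].$$
The conditional probability of a mistake is $\nu_j=\{h(0)+1-h(1)\}/3$. Integrating against the arcsine density shows that $\sum_{i\in U}s_{ji}$ has conditional mean
$$\frac{h(1)-h(0)}{3\pi}=\frac{1-3\nu_j}{3\pi}.\tag{7}$$

**All rounds.** By the $L_2$ maximal inequality for martingales, each user outside $U$ is deactivated with probability at most $(k/3)/(9k)=1/27$. Running out of active users requires more than $N$ such deactivations. By Markov's inequality, this has probability at most $4/27$.

All $k$ rounds are therefore played with probability at least $1-1/3-4/27>1/2$. The expected sum of $\nu_j$ over played rounds is the probability of a mistake, which is at most $1/3$. Summing (7) gives
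$$\mathbb E\sum_{i\in U}\sum_js_{ji}\ge\frac{k/2-1}{3\pi}\ge\frac k{12\pi}.$$

On the other hand, deactivation ensures $\sum_js_{ji}\le3\sqrt k+\max_j|s_{ji}|$. Given the sample, this maximum has mean at most $\sqrt{k/3}$. The left side above is thus at most $4\sqrt k\,\mathbb E|U|\le8\rho N\sqrt k$.

Hence $\rho\ge\tau/(96\pi)$, which contradicts $\rho\le\tau/400$. $\square$

### C.3 The moduli in Table 1

An optimum over a fixed family changes by at most the largest change of a member. This gives the upper bounds $\tau$, $2\tau$ and $\min\{1,\tau/p\}$ in the first three rows. For the last row, a maximal coupling gives $|\mathrm{sd}(y)-\mathrm{sd}(y')|\le\|y-y'\|_2\le\sqrt\tau$.

For the lower bounds in the first two rows, take a point mass that is predicted perfectly and flip its label with probability $\tau$. For the last two rows, compare the zero loss with a $\mathrm{Bernoulli}(\tau)$ loss. $\square$
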